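\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Short Convergence Proof for a Proximal Zeroth-Order\\ Primal-Dual Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kazemi and Wang proposed a proximal zeroth-order primal-dual algorithm (PZO-PDA) for nonconvex nonsmooth problems with linear equality constraints. We give a short proof of their convergence theorem. A fixed extrapolation of two consecutive multipliers is a multiple of the constraint residual. The same extrapolation therefore removes the multiplier from the optimality conditions and leaves an inertial method for the quadratic penalty function. One descent inequality then bounds both the optimality gap and the constraint violation, and the multipliers never have to be bounded. The constants are explicit and do not depend on the penalty parameter or on the accuracy.
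\end{abstract}

\section{Introduction}
This paper concerns the linearly constrained problem
\begin{equation}\label{problem}
\min_{x\in X}\ f(x)+h(x)\qquad\text{s.t. } Ax=b.
\end{equation}
Here $A\in\R^{M\times N}$, $b\in\R^M$, and the set $X\subseteq\R^N$ is nonempty, closed and convex. The function $h:\R^N\to\R$ is convex. The function $f:\R^N\to\R$ has an $L$-Lipschitz gradient, need not be convex, and is known only through noisy values.

Kazemi and Wang \cite{KW} introduced PZO-PDA for \eqref{problem}. Their main result \cite[Theorem III.5]{KW} bounds the expected optimality gap and the constraint violation at a random iterate. Our aim is a simpler proof of that result, with the same potential function, the same gap and the same range of parameters.

\subsection{Related Work}
PZO-PDA combines the perturbed proximal primal-dual method of Hajinezhad and Hong \cite{HH} with a randomized gradient estimator \cite{FKM,NS,GJZ}. The analysis in \cite{KW} follows \cite{HH} and rests on four lemmas. The first derives a recursion for the increments from two consecutive optimality conditions. The second follows a perturbed augmented Lagrangian through the primal step and then through the dual step, where it can increase. The third combines the two into a decreasing potential. The fourth bounds the multipliers and shows that the potential is bounded below.

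Later studies of the damped dual update, such as \cite{Yang,KM,Zhou}, also build on an augmented Lagrangian. For a deterministic inexact proximal point variant, Melo, Monteiro and Wang \cite{MMW} bound the number of outer iterations independently of the penalty parameter.

Our proof borrows several ideas. The use of two consecutive optimality conditions comes from \cite{HH}. Malitsky \cite{Mal} eliminated the dual variable from an undamped primal-dual method for convex problems. An objective plus a squared step is the usual Lyapunov function for inertial methods \cite{iPiano}. Analyses of gradient descent-ascent similarly follow a max function and a dual tracking error \cite{BB,Chen}, and the quadratic penalty function is the max function of the regularized Lagrangian. Finally, as in \cite{MMW,KM}, we measure the stationarity of an iterate through the subproblem that produced it.

\subsection{Contributions and Paper Organization}
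The simplification comes from weighting the two optimality conditions so that the multiplier cancels exactly. We can then work directly with the quadratic penalty function, which the dual step does not change. We also show that the potential of \cite{KW} equals this function plus three squares. Hence the potential is nonnegative and dominates the constraint violation, and one descent lemma replaces the four lemmas above.

The proof also justifies the assertion in \cite[Theorem III.5]{KW} that the leading constant $V$ is independent of the accuracy. The value defined after \cite[(33)]{KW} is at least $4/(3\gamma)$, where $\gamma$ is the perturbation parameter. It therefore grows with the number of iterations $R$ when $\gamma=O(1/R)$. Our value depends only on the norms of $A$ and of the scaling matrix.

Section~\ref{sec:alg} recalls the algorithm and the gradient estimator, and Section~\ref{sec:conv} proves the theorem. The algorithm is unchanged, so we refer to \cite{KW} for experiments.

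\subsection{Notation}
The symbol $\norm{\cdot}$ stands for the Euclidean norm of a vector and the spectral norm of a matrix. We put $H:=h+\iota_X$, where $\iota_X$ is $0$ on $X$ and $+\infty$ elsewhere, and write $\partial H$ for its subdifferential. The map
\[
\prox_H^\beta[x]:=\operatorname*{argmin}_z\ H(z)+\tfrac\beta2\norm{z-x}^2
\]
is nonexpansive, and $s\in\partial H(x)$ if and only if $x=\prox_H^\beta[x+s/\beta]$.

\section{Algorithm Development}\label{sec:alg}
At a query point $x$, the oracle returns a value $\mathcal F(x,\xi)$, where $\xi$ is random and $\mathcal F(\cdot,\xi)$ is differentiable. For $\mu>0$ let $f_\mu(x):=\E[f(x+\mu u)]$, with $u$ uniform in the unit ball. Since $\nabla f_\mu(x)=\E[\nabla f(x+\mu u)]$, the gradient of $f_\mu$ has a Lipschitz constant $L_\mu\le L$, and
\begin{equation}\label{bias}
\norm{\nabla f_\mu(x)-\nabla f(x)}\le\mu L.
\end{equation}
Algorithm~\ref{alg} uses a batch size $J$, a fixed scaling matrix $B$, and parameters $\rho,\gamma,\beta>0$ with $\rho\gamma<1$. Throughout,
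\[
\theta:=1-\rho\gamma\in(0,1).
\]

\begin{algorithm}[H]
\caption{PZO-PDA \cite{KW}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $x^0,\lambda^0,R,J,B,\rho,\gamma,\beta,\mu$.
\FOR{$r=0,\dots,R$}
\STATE Independently draw $\xi^r_1,\dots,\xi^r_J$ and uniform unit vectors $v^r_1,\dots,v^r_J$. Set
\begin{align}
G^r&=\frac{N}{\mu J}\sum_{j=1}^J\big(\mathcal F(x^r+\mu v_j^r,\xi_j^r)-\mathcal F(x^r,\xi_j^r)\big)v_j^r,\notag\\
x^{r+1}&=\operatorname*{argmin}_x\ \ip{G^r}{x-x^r}+H(x)+\theta\ip{\lambda^r}{Ax-b}
+\tfrac\rho2\norm{Ax-b}^2+\tfrac\beta2\norm{B(x-x^r)}^2,\label{primal}\\
\lambda^{r+1}&=\theta\lambda^r+\rho(Ax^{r+1}-b).\label{dual}
\end{align}
\ENDFOR
\STATE \textbf{Output:} $x^a$, with $a$ uniform on $\{1,\dots,R\}$ and independent of the samples.
\end{algorithmic}
\end{algorithm}

The text of \cite{KW} speaks of directions from the unit ball. We draw them from its boundary, as the unbiasedness formula \cite[(11)]{KW} requires. The assumptions on the oracle are those of \cite{KW}: for all $x$,
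\begin{enumerate}
\item[A1.] $\E[\mathcal F(x,\xi)]=f(x)$ and $\E[\nabla\mathcal F(x,\xi)]=\nabla f(x)$;
\item[A2.] $\E\norm{\nabla\mathcal F(x,\xi)-\nabla f(x)}^2\le\sigma^2$;
\item[A3.] $\norm{\nabla f(x)}\le K$.
\end{enumerate}
They enter only through the following standard estimate (cf.\ \cite{GJZ}), whose proof we include for completeness. Put $\tilde\sigma^2:=2N(K^2+\sigma^2+\mu^2L^2N)$. Let $\nu:=1$ if almost every $\mathcal F(\cdot,\xi)$ has an $L$-Lipschitz gradient, and $\nu:=N$ otherwise.

\begin{lemma}\label{lem:oracle}
Under A1--A3, the error $e^r:=G^r-\nabla f_\mu(x^r)$ has mean zero given the samples of earlier iterations, and $\E\norm{e^r}^2\le\nu\tilde\sigma^2/J$.
\end{lemma}
\begin{proof}
Condition on the earlier samples and write $x=x^r$. Then $G^r$ is the average of $J$ independent copies of $NDv$, where
\[
D=\frac{\mathcal F(x+\mu v,\xi)-\mathcal F(x,\xi)}{\mu}=\int_0^1\ip{\nabla\mathcal F(x+t\mu v,\xi)}{v}\,dt.
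\]
By A1 and the divergence theorem, $\E[NDv]=\frac N\mu\E[f(x+\mu v)v]=\nabla f_\mu(x)$. It remains to show $N^2\E D^2\le\nu\tilde\sigma^2$. We have $\E\norm{\nabla\mathcal F(y,\xi)}^2\le K^2+\sigma^2$ for every $y$, so $\E D^2\le K^2+\sigma^2$. This suffices when $\nu=N$. If the sample gradients are $L$-Lipschitz, then $|D|\le|\ip{\nabla\mathcal F(x,\xi)}{v}|+\mu L/2$, and $\E[vv^T]=I_N/N$ gives $\E D^2\le2(K^2+\sigma^2)/N+\mu^2L^2/2$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}
We impose the parameter conditions \cite[(24)]{KW},
\begin{equation}\label{param}
\frac{\theta\gamma}{2}+\gamma-\frac\theta\rho>0,\qquad \beta>3L_\mu^2+3L_\mu+2,
\end{equation}
and the standing hypotheses that accompany them there:
\begin{equation}\label{standing}
\rho\ge\beta,\qquad A^TA+B^TB\succeq I_N,\qquad f_\mu+h\ge0\ \text{ on } X.
\end{equation}
The first of these is a hypothesis of \cite[Lemmas III.2 and III.3]{KW}, the latter of which introduces \eqref{param}. The second is stated in Section II of \cite{KW} and used in its Appendix (its Section III prints the transposes in the other order). The third is the normalization used in \cite[(28)]{KW}. Whenever $f+h$ is bounded below on $X$, it can be arranged by adding a constant to $f$.

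Write $d^r:=x^{r+1}-x^r$ and $\delta^r:=\lambda^{r+1}-\lambda^r$, and set
\[
k:=\frac{\theta}{1-\theta}=\frac{\theta}{\rho\gamma},\qquad \kappa:=1-k\theta.
\]
The first condition in \eqref{param} says that $k<1+\theta/2$. It gives $k<3/2$, and then in turn
\begin{equation}\label{range}
\theta<\tfrac35,\qquad k<\tfrac43,\qquad \tfrac15<\kappa<1.
\end{equation}
For any sequence $z^r$, define its extrapolation $\hat z^r:=z^r+k(z^r-z^{r-1})=(z^r-\theta z^{r-1})/(1-\theta)$. The whole proof rests on the fact that the dual update \eqref{dual} can be written as
\begin{equation}\label{key}
\hat\lambda^{r+1}=\frac1\gamma(Ax^{r+1}-b).
\end{equation}

We first use \eqref{key} to identify the potential \cite[(23)]{KW}. With $y=Ax^{r+1}-b$ and $\lambda=\lambda^{r+1}$, that potential is
\begin{align*}
Q^r:={}&f_\mu(x^{r+1})+h(x^{r+1})+\Big[\theta\ip{\lambda}{y-\gamma\lambda}+\frac\rho2\norm y^2+\frac{\theta\gamma}2\norm\lambda^2\Big]\\
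&+\frac{\theta}{2\rho}\norm{\delta^r}^2+\frac\beta2\norm{Bd^r}^2+\frac32L_\mu^2\norm{d^r}^2,\qquad r\ge0.
\end{align*}
Since $\rho=(1-\theta)/\gamma$, and $y-\gamma\lambda=\gamma k\delta^r$ by \eqref{key}, the bracket equals
\[
\frac1{2\gamma}\norm y^2-\frac\theta{2\gamma}\norm{y-\gamma\lambda}^2=\frac1{2\gamma}\norm y^2-\frac{k\theta^2}{2\rho}\norm{\delta^r}^2.
\]
So the potential is the quadratic penalty function plus three squares:
\begin{equation}\label{split}
Q^r=\Phi(x^{r+1})+T^r\ \ge\ \frac1{2\gamma}\norm{Ax^{r+1}-b}^2,
\end{equation}
where
\[
\Phi(x):=f_\mu(x)+H(x)+\frac1{2\gamma}\norm{Ax-b}^2,\qquad
T^r:=\frac{\kappa\theta}{2\rho}\norm{\delta^r}^2+\frac\beta2\norm{Bd^r}^2+\frac32L_\mu^2\norm{d^r}^2.
\]
The second use of \eqref{key} gives the descent inequality, which holds along every sample path.

\begin{lemma}\label{lem:descent}
Under \eqref{param} and \eqref{standing}, for every $r\ge1$,
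\begin{equation}\label{descent}
\tfrac13T^{r-1}+\tfrac14\norm{d^r}^2\le Q^{r-1}-Q^r+\norm{\hat e^r}^2.
\end{equation}
\end{lemma}
\begin{proof}
In view of \eqref{dual}, the optimality condition for \eqref{primal} is
\begin{equation}\label{opt}
s^r:=-G^r-A^T\lambda^{r+1}-\beta B^TBd^r\in\partial H(x^{r+1}).
\end{equation}
Hence $\ip{s^{r-1}}{d^r}\le H(x^{r+1})-H(x^r)\le\ip{s^r}{d^r}$. Take $1+k$ times the upper bound minus $k$ times the lower bound. By \eqref{key}, the multiplier disappears:
\[
H(x^{r+1})-H(x^r)\le\ip{\hat s^r}{d^r}
=-\ip{\hat G^r}{d^r}-\frac1\gamma\ip{Ax^{r+1}-b}{Ad^r}-\beta\ip{B\hat d^r}{Bd^r}.
\]
Substitute $2\ip{Ax^{r+1}-b}{Ad^r}=\norm{Ax^{r+1}-b}^2-\norm{Ax^r-b}^2+\norm{Ad^r}^2$ and use the $L_\mu$-smoothness of $f_\mu$. This gives
\begin{equation}\label{penalty}
\Phi(x^{r+1})-\Phi(x^r)\le-\frac1{2\gamma}\norm{Ad^r}^2-\beta\ip{B\hat d^r}{Bd^r}
+\ip{\nabla f_\mu(x^r)-\hat G^r}{d^r}+\frac{L_\mu}2\norm{d^r}^2.
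\end{equation}
We bound the first three terms on the right, each with the help of one square in $T^{r-1}$:
\begin{align*}
-\frac1{2\gamma}\norm{Ad^r}^2&\le\frac{\kappa\theta}{3\rho}\norm{\delta^{r-1}}^2-\frac{\kappa\theta}{2\rho}\norm{\delta^r}^2-\frac\rho2\norm{Ad^r}^2,\\
-\beta\ip{B\hat d^r}{Bd^r}&\le\frac\beta3\norm{Bd^{r-1}}^2-\beta\norm{Bd^r}^2,\\
\ip{\nabla f_\mu(x^r)-\hat G^r}{d^r}&\le L_\mu^2\norm{d^{r-1}}^2+\norm{\hat e^r}^2+\frac{k^2+1}4\norm{d^r}^2.
\end{align*}
For the first line, \eqref{dual} gives $\delta^r=\theta\delta^{r-1}+(1-\theta)Ad^r/\gamma$, so $\norm{\delta^r}^2\le\theta\norm{\delta^{r-1}}^2+\frac\rho\gamma\norm{Ad^r}^2$ by convexity. Multiply by $\frac{\kappa\theta}{2\rho}$ and use $\theta<\frac23$ and $\frac{\kappa\theta}\gamma\le\frac1\gamma-\rho$. The other two lines follow from $\ip pq\le\norm p^2+\frac14\norm q^2$, together with $k<\frac43$ and
\[
\nabla f_\mu(x^r)-\hat G^r=k\big(\nabla f_\mu(x^{r-1})-\nabla f_\mu(x^r)\big)-\hat e^r.
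\]
The leading terms of the three bounds add up to $\frac23T^{r-1}$. Adding $T^r$ to both sides of \eqref{penalty} and using $k^2<2$, we get
\[
Q^r\le Q^{r-1}-\tfrac13T^{r-1}+\norm{\hat e^r}^2-\tfrac\rho2\norm{Ad^r}^2-\tfrac\beta2\norm{Bd^r}^2
+\big(\tfrac32L_\mu^2+\tfrac12L_\mu+\tfrac34\big)\norm{d^r}^2.
\]
By \eqref{standing}, $\rho\norm{Ad^r}^2+\beta\norm{Bd^r}^2\ge\beta\norm{d^r}^2$. By \eqref{param}, the last three terms therefore total at most $-\frac14\norm{d^r}^2$.
\end{proof}

The optimality gap of \cite[(29)]{KW}, with its missing gradient symbol restored, is
\[
\Psi^r:=\Big\lVert x^r-\prox_H^\beta\Big[x^r-\frac1\beta\big(\nabla f(x^r)+A^T\lambda^r\big)\Big]\Big\rVert^2
+\frac1{\beta^2}\norm{d^r}^2+\frac1{\rho^2}\norm{\delta^r}^2.
\]

\begin{theorem}\label{thm}
Let A1--A3, \eqref{param} and \eqref{standing} hold, and let $a$ be the random index of Algorithm~\ref{alg}. Then
\begin{equation}\label{main1}
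\E[\Psi^a]\le\frac{2V}R\E[Q^0-Q^R]+2\tilde b\frac{\tilde\sigma^2}J+\frac{\mu^2L^2N^2}2.
\end{equation}
If in addition $\gamma\le c_0/R$ for a constant $c_0$, then with $\alpha_0:=\rho\gamma$,
\begin{equation}\label{main2}
\E\big[\Psi^a+\norm{Ax^{a+1}-b}^2\big]\le\frac{4V}R\E[Q^0-Q^R]+\frac{2c_0\,\E[Q^0]}{R(1-\alpha_0)}
+\tilde c\frac{\tilde\sigma^2}J+\mu^2L^2N^2.
\end{equation}
The constants are
\[
V=9\max\{1,\norm A^2,\norm B^2\},\qquad \tilde b=(8V+1)\nu,\qquad \tilde c=4\tilde b+16c_0\nu.
\]
They do not depend on $R$, $J$, $\mu$, $\rho$, $\gamma$ or $\beta$.
\end{theorem}

This is \cite[Theorem III.5]{KW}, where $\tilde\sigma$ is printed as $\hat\sigma$. We have written out the expectations of the random quantities $Q^0$ and $\norm{Ax^{a+1}-b}^2$. We have also displayed the constant $c_0$ in $\gamma=O(1/R)$, which is taken to be $1$ in \cite[(37)]{KW}.

\begin{proof}
By Lemma~\ref{lem:oracle}, $e^r$ and $e^{r-1}$ are uncorrelated, so
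\begin{equation}\label{noise}
\E\norm{\hat e^r}^2\le\big((1+k)^2+k^2\big)\frac{\nu\tilde\sigma^2}J\le\frac{8\nu\tilde\sigma^2}J.
\end{equation}
All expectations below are finite. Indeed, \eqref{primal} is strongly convex, so $x^1$ is a Lipschitz function of the square-integrable vector $G^0$. Also $H(x^1)\le H(z)+\ip{s^0}{x^1-z}$ for any fixed $z\in X$. Thus $Q^0$ is integrable, and by \eqref{split} and \eqref{descent} so is every $Q^r$.

\emph{Optimality gap.} Let $r\ge1$. By \eqref{opt}, $x^r=\prox_H^\beta[x^r+s^{r-1}/\beta]$. By nonexpansiveness, \eqref{bias} and $\beta>2$, the first term of $\Psi^r$ is at most
\begin{align*}
\frac1{\beta^2}\norm{\nabla f(x^r)-G^{r-1}-\beta B^TBd^{r-1}}^2
&\le\Big(\tfrac12\mu L+\tfrac12\norm{e^{r-1}}+\tfrac12L_\mu\norm{d^{r-1}}+\norm B\norm{Bd^{r-1}}\Big)^2\\
&\le\tfrac12\mu^2L^2+\tfrac32\norm{e^{r-1}}^2+\tfrac32L_\mu^2\norm{d^{r-1}}^2+6\norm B^2\norm{Bd^{r-1}}^2.
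\end{align*}
The last step is Cauchy--Schwarz with weights $\frac12,\frac16,\frac16,\frac16$. Since $\delta^r=\theta\delta^{r-1}+\rho Ad^r$, the other two terms of $\Psi^r$ total at most
\[
\big(\tfrac14+2\norm A^2\big)\norm{d^r}^2+\frac{2\theta^2}{\rho^2}\norm{\delta^{r-1}}^2.
\]
Here $\frac{2\theta^2}{\rho^2}\le6\cdot\frac{\kappa\theta}{2\rho}$, by \eqref{range} and $\rho>2$. Comparing coefficients with $T^{r-1}$, we find
\[
\Psi^r\le2V\Big(\tfrac13T^{r-1}+\tfrac14\norm{d^r}^2\Big)+\tfrac32\norm{e^{r-1}}^2+\tfrac12\mu^2L^2.
\]
Insert \eqref{descent} and take expectations, using \eqref{noise} and Lemma~\ref{lem:oracle}:
\[
\E[\Psi^r]\le2V\,\E[Q^{r-1}-Q^r]+\big(16V+\tfrac32\big)\frac{\nu\tilde\sigma^2}J+\tfrac12\mu^2L^2.
\]
Averaging over $r=1,\dots,R$ proves \eqref{main1}, since $N\ge1$.

\emph{Constraint violation.} For every $r\le R$, \eqref{split}, \eqref{descent} and \eqref{noise} give
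\begin{equation}\label{feas}
\E\norm{Ax^{r+1}-b}^2\le2\gamma\,\E[Q^r]\le\frac{2c_0}R\Big(\E[Q^0]+R\,\frac{8\nu\tilde\sigma^2}J\Big).
\end{equation}
Average \eqref{feas} over $r=1,\dots,R$ and add twice \eqref{main1}. Since $\Psi^a\ge0$, $Q^0\ge0$ and $0<1-\alpha_0<1$, this proves \eqref{main2}.
\end{proof}

Setting $J=R$ and $\mu\le1/\sqrt R$ in \eqref{main2} recovers \cite[Corollary III.6]{KW}. That bound contains $Q^0$, which can grow with $\rho$. The feasible initialization used in \cite{HH} prevents this and turns the bound into a rate.

\begin{corollary}
In the setting of \eqref{main2}, let $J=R$, $\mu\le1/\sqrt R$, $\lambda^0=0$, and let $x^0\in X$ satisfy $Ax^0=b$. Then $\E[Q^0]\le4(f_\mu+h)(x^0)+\nu\tilde\sigma^2/R$, and consequently
\[
\E\big[\Psi^a+\norm{Ax^{a+1}-b}^2\big]=O(1/R).
\]
\end{corollary}
\begin{proof}
Put $P:=f_\mu+h$ and $W:=\rho\norm{Ad^0}^2+\beta\norm{Bd^0}^2\ge\beta\norm{d^0}^2$. We have $Ax^1-b=Ad^0$ and $\lambda^1=\delta^0=\rho Ad^0$. By \eqref{opt}, smoothness and \eqref{param},
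\[
P(x^1)-P(x^0)\le-W-\ip{e^0}{d^0}+\tfrac12L_\mu\norm{d^0}^2\le-\tfrac12W+\tfrac14\norm{e^0}^2.
\]
By \eqref{split} and \eqref{range}, the coefficient of $\norm{Ad^0}^2$ in $Q^0$ is $\frac\rho2(1+k+\kappa\theta)\le\frac32\rho$. Also $\frac32L_\mu^2\norm{d^0}^2\le\frac12W$. Since $P(x^1)\ge0$, it follows that
\[
Q^0\le P(x^1)+2W\le4P(x^0)+\norm{e^0}^2,
\]
and Lemma~\ref{lem:oracle} gives the first claim. The second follows from \eqref{main2}, because $Q^R\ge0$ and both $f_\mu(x^0)$ and $\tilde\sigma^2$ are bounded for $\mu\le1$.
\end{proof}

\end{document}
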